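# When Does One Preconditioner per GPU Converge? A Stability Threshold for Asynchronous Kernel Training

Claude

*Autonomous unpublished manuscript*

## Abstract

AsyncEigenPro, due to Giri and Pandit, trains a kernel machine without locks by giving each GPU its own data shard and its own Nyström preconditioner. We ask how large the Nyström samples must be for these preconditioners to work together. Individual accuracy is not enough. For the Gaussian kernel on a circle, slightly more than $q^2$ samples make each level-$q$ preconditioner as good as the exact one, up to constants. Yet with two or more GPUs the algorithm diverges with probability tending to one, for every learning rate and without any delay. This persists until the sample size reaches the order of the critical batch size $m_*$, which here is superexponential in $q$. Conversely, for every positive definite kernel matrix, we prove exponential convergence under bounded staleness once the sample size exceeds $m_*$ by an explicit factor. The two results locate the threshold for the Gaussian example up to logarithms. We also show that, above the threshold, separate preconditioners can forfeit the acceleration that a shared one provides.

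## 1. Introduction

Training a kernel machine means solving a large and badly conditioned linear system. EigenPro [10, 11] damps the top $q$ eigendirections, which it estimates from a Nyström sample of $s$ points. A poor estimate can slow this method down. It cannot make every learning rate unstable, because the mean update is a product of two positive operators.

On several GPUs, a shared Nyström sample causes conflicting writes. Giri and Pandit [5] remove the conflicts by splitting the data at random and drawing a separate Nyström sample inside each shard. Their analysis then approximates each of the resulting preconditioners by the exact one [5, Lemma 5].

However, the true mean update is now a *sum* of products of positive operators, and such a sum can have negative eigenvalues. This raises a question: **do accurate preconditioners remain safe when each is tied to its own shard?**

The answer depends on $m_*=\beta/\lambda_{q+1}$, where $\beta=\max_iK(x_i,x_i)$ and $\lambda_1\ge\dots\ge\lambda_n$ are the eigenvalues of $K(X,X)/n$. This is the critical batch size, at which the EigenPro learning rate saturates.

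### 1.1. Main contributions

1. **Divergence below the threshold:** With a fixed Gaussian kernel, random shards and $q^2\ll s\ll m_*$, AsyncEigenPro diverges with probability tending to one (Theorem 1). The convergence guarantee of [5] therefore needs an additional hypothesis.

2. **Convergence above the threshold:** For every kernel matrix, a sample size of order $Gm_*d_q\log^2n$ suffices (Theorem 2). Here $G$ is the number of GPUs and $d_q$ is an effective dimension. The requirement does not deteriorate as $\lambda_n\to0$. In the Gaussian example it matches Theorem 1 up to logarithms.

3. **The cost of separate preconditioners:** The convergence rate contains a term that does not improve with $q$. We show that this term is necessary, and that it can be as large as the unpreconditioned condition number (Proposition 5).

| Result | Preconditioners | Nyström size | Conclusion |
|---|---|---|---|
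| [2] | one, shared | $s\gtrsim m_*^4\log^4n$ | near-exact condition number |
| [5] | one per GPU, treated as exact | no condition | convergence claimed |
| Theorem 1 | one per GPU | $q^2\ll s\ll m_*$ | divergence for a Gaussian kernel |
| Theorem 2 | one per GPU | $s\gtrsim Gm_*d_q\log^2n$ | convergence for all kernels, with delays |

*Table 1.* Conditions on the Nyström size. In [2], $m_*$ is defined through population eigenvalues.

### 1.2. Prior work

**Nyström preconditioning:** The closest rigorous result is by Abedsoltan, Pandit, Rademacher and Belkin [2], who analyze one Nyström preconditioner in full-batch gradient descent. They symmetrize the iteration using the square root of the preconditioner. That step is unavailable when there are several preconditioners.

**Asynchronous and block methods:** Hogwild! [14] and perturbed iterate analysis [12] treat delayed unbiased gradients. Gratton and Toint [6] study adaptive methods in which each worker owns a block. In our setting the diagonal blocks are nonsymmetric, and the mean update need not be a descent direction. Tu et al. [16] show that a fixed partition can make block Gauss–Seidel slow. Their partition constant appears in our rate, and Proposition 5 is in the spirit of their example.

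**Mismatched operators:** In federated learning, client-specific preconditioners can bias the fixed point [9]. Here the solution is always a fixed point, and the issue is its stability. A related instability is known for unmatched backprojectors in tomography [4].

**Techniques:** The convergence proof borrows the passivity and small-gain arguments of control theory [17], the dyadic decomposition of Rademacher and Menshov, and the log-determinant potential used for linear bandits [1]. The divergence proof uses the fact that determinants are affine under rank-one updates, as in [13]. To our knowledge, no earlier work gives a stability threshold for Nyström preconditioners tied to shards.

## 2. Problem Formulation and Background

We wish to solve $K(X,X)\alpha^*=Y$, where $X=\{x_1,\dots,x_n\}$ and $Y\in\mathbb R^n$.

**Assumption 1** (Strong convexity). The matrix $\mathbf K=K(X,X)/n$ is positive definite.

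**Notation:** Let $\mathcal H$ be the RKHS, $\phi_i=K(x_i,\cdot)$ and $\mathcal C=\frac1n\sum_i\phi_i\otimes\phi_i$. We measure errors $e=\alpha-\alpha^*$ by $\|e\|_{\mathbf K}=\|\mathbf K^{1/2}e\|$, which is proportional to the RKHS error. Put
$$d_q=\sum_{i=1}^n\log(1+\lambda_i/\lambda_{q+1}).$$
The trace and Hilbert–Schmidt norms are $\|\cdot\|_1$ and $\|\cdot\|_{\rm HS}$. The letters $c,C$ denote positive absolute constants.

### 2.1. Mechanics of AsyncEigenPro

Let $n=GN$ with $G\ge2$. The data are split uniformly at random into shards $X_1,\dots,X_G$ of size $N$. GPU $r$ draws a uniform subset $S_r\subset X_r$ of size $s>q$.

Let $(s\hat\lambda_i,\mathbf u_i)$ be the eigenpairs of $K(S_r,S_r)$ in decreasing order, and let $\mu_r=\hat\lambda_{q+1}$. Define
$$\mathbf M_r=\sum_{i\le q}\frac{1-\mu_r/\hat\lambda_i}{s\hat\lambda_i}\,\mathbf u_i\mathbf u_i^\top,\qquad B_r=I-\mathbf M_rK(X_r,X_r),$$
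where $\mathbf M_r$ is padded with zeros to size $N\times N$.

GPU $r$ repeatedly reads a vector $\widehat\alpha$, draws a uniform minibatch $\mathcal B\subset X_r$ of size $m$, and updates its own block:
$$\alpha_r\leftarrow\alpha_r-\frac\eta m\,B_r\sum_{i\in\mathcal B}\big(K(x_i,X)\widehat\alpha-y_i\big)\mathbf 1_i. \tag{1}$$
Here $\mathbf 1_i$ is a coordinate vector. This is the update (12) of [5]. Expectations of iterates are always over the minibatches, with the shards and Nyström samples fixed.

## 3. Structure of the Update

Let $B=\bigoplus_rB_r$. Without delays, one update by every GPU multiplies the mean error by $I-G\eta B\mathbf K$. One update by a uniformly random GPU multiplies it by $I-\eta B\mathbf K$. We therefore study the spectrum of $B\mathbf K$.

Define $\Phi_r:\mathcal H\to\mathbb R^N$ by $\Phi_rf=f(X_r)/\sqrt N$, and let $\Psi=\bigoplus_r\Phi_r$. Then $\mathbf K=\Psi J\Psi^*$, where $J$ is the orthogonal projection on $\mathcal H^G$ that replaces every component by the average of the components.

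Let $W$ be the diagonal matrix with entry $N/s$ at Nyström points and $0$ elsewhere. Then
$$\Psi^*W\Psi=\bigoplus_r\widehat{\mathcal C}_r,\qquad \widehat{\mathcal C}_r=\frac1s\sum_{i\in S_r}\phi_i\otimes\phi_i.$$
In function space, GPU $r$ uses the preconditioner $P_r=\max(1,\widehat{\mathcal C}_r/\mu_r)^{-1}$. Put
$$P=\bigoplus_rP_r,\qquad\Gamma=\bigoplus_r\frac{I-P_r}{\mu_r},\qquad R(z)=z(z+\mathbf K)^{-1}.$$
Lemma 6 shows that $\det B>0$ and
$$B^{-1}=I+W\Psi\Gamma\Psi^*,\qquad \Psi^*B=P\Psi^*, \tag{2}$$
$$\det(z+B\mathbf K)=\det B\,\det(z+\mathbf K)\,\det\big(I+\Psi^*R(z)W\Psi\Gamma\big). \tag{3}$$

**Why the critical batch size appears:** The following intuition guides both proofs. If $W$ were equal to its mean $I$, then $B$ would be positive definite and the mean iteration would be stable for small $\eta$.

Suppose that $R(z)$ is close to the projection onto the lowest fraction $p$ of the spectrum. The operator $\Psi^*R(z)W\Psi\Gamma$ then has a stabilizing part of size $m_*p$ and a sampling fluctuation of size $m_*\sqrt{p/s}$. For the fluctuation to exceed both this part and the identity, we need $s/m_*^2\ll p\ll1/s$. Such $p$ exist exactly when $s\ll m_*$.

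## 4. Convergence Analysis

**Definition 1** (Circle problem). The data are $n$ equally spaced points on the unit circle, with $n$ even. The kernel is $K(x,x')=\exp(-\|x-x'\|^2/2\sigma^2)$ with $\sigma$ fixed. For this problem, $m_*=\exp\big((\tfrac12+o(1))\,q\log q\big)$.

**Theorem 1** (Divergence). *Fix $G\ge2$. Consider a sequence of circle problems with*
$$q\to\infty,\qquad s/q^2\to\infty,\qquad s/m_*\to0,\qquad n\ge m_*^3 .$$
*With probability tending to one over the shards and Nyström samples, both of the following hold.*

*(a) Each preconditioner is accurate on its own: for every $r$, the nonzero eigenvalues of $P_r\mathcal C$ lie in $[\lambda_n/3,\,3\lambda_{q+1}]$.*

*(b) The matrix $B\mathbf K$ has a real eigenvalue below $-\lambda_n$. Consequently, in either delay-free execution of Section 3, the mean error grows exponentially for every $\eta>0$, every batch size, and every initial error outside a hyperplane.*

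See Appendix A.1 for the proof. For the converse we use bounded staleness, in the spirit of [7].

**Definition 2** (Staleness $D$). Let $e_r^k$ be the error in block $r$ after its $k$-th update, and let $e^k=(e_r^k)_r$. An execution has staleness $D$ if the update producing $e_r^{k+1}$ reads, from each block $j$, an already written version $e_j^l$ with $|l-k|\le D$. The order of the writes and the versions read are arbitrary, but do not depend on the minibatches.

**Definition 3** (Condition numbers). Let
$$\kappa_{\rm part}=\max_{e\ne0}\frac{G\sum_re_r^\top K(X_r,X_r)e_r}{e^\top K(X,X)e}=\|\Psi^*\mathbf K^{-1}\Psi\|,\qquad\kappa=\frac{\lambda_{q+1}}{\lambda_n}+\kappa_{\rm part}.$$
Note that $\kappa_{\rm part}\ge G$, so $\kappa\ge3$.

**Theorem 2** (Convergence). *Under Assumption 1, let $\delta\in(0,1)$ and suppose that*
$$s\ge C\delta^{-1}G\,m_*\,d_q\log^2n. \tag{4}$$
*Write $\bar\eta=G\eta\lambda_{q+1}$. With probability at least $1-\delta$, the following hold for all batch sizes, all $D$, and all executions with staleness $D$.*

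*(a) Every eigenvalue $\zeta$ of $B\mathbf K$ satisfies $|\arg\zeta|<\pi/4$ and $\lambda_{q+1}/(12\kappa)<|\zeta|<4\lambda_{q+1}$.*

*(b) If $\bar\eta\le c/(D+1)$, then*
$$\|\mathbb Ee^k\|_{\mathbf K}\le C\kappa\Big(1-\frac{\bar\eta}{24\kappa}\Big)^k\|e^0\|_{\mathbf K}.$$

*(c) Let $\chi=m_*^2\beta/(m\lambda_n)$. If $\bar\eta\le c/\big((D+1)(1+\chi)\log\kappa\big)$, the same bound holds for $(\mathbb E\|e^k\|_{\mathbf K}^2)^{1/2}$.*

*(d) There is an $e^0\neq0$ such that, for the learning rates in (b), $\|\mathbb Ee^k\|_{\mathbf K}\ge\frac12\|e^0\|_{\mathbf K}$ for all $k\le c\,\kappa_{\rm part}/(\bar\eta\log\kappa)$.*

See Appendix A.2 for the proof. The next three statements are proved in Appendix A.3.

**Corollary 3** (The threshold). *Consider circle problems with $G$ fixed, $q\to\infty$ and $m_*^3\le n\le m_*^{O(1)}$. The probability that some learning rate makes delay-free AsyncEigenPro converge in mean square from every initial point tends to*
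$$0\ \text{ if }\ q^2\ll s\ll m_*,\qquad\qquad 1\ \text{ if }\ s\gg m_*\log^4m_*.$$

The circle problem is extremely ill conditioned, but the instability does not require this.

**Corollary 4** (Polynomial conditioning). *In the setting of Theorem 1, for every $\delta>0$ there is a constant $A$ with the following property. One can add to $\mathbf K$ a deterministic positive semidefinite matrix of norm at most $n^{-10}$ so that $\lambda_n\ge n^{-A}$ and both conclusions hold with probability at least $1-\delta-o(1)$.*

**Proposition 5** (Size of the partition term). *For $1\le k<n$, with probability at least $1-4k\beta/(n\lambda_1)$,*
$$\kappa_{\rm part}\ge\frac{\lambda_1}{4\lambda_{k+1}}.$$

*Remark 1* (Loss of acceleration). An accurate shared preconditioner gives condition number $O(\lambda_{q+1}/\lambda_n)$. Suppose that $\lambda_{k+1}=O(\lambda_n)$ for some $k\ll n\lambda_1/\beta$, as happens when the identity is added to the kernel matrix of the circle problem. Then $\kappa_{\rm part}\gtrsim\lambda_1/\lambda_n$ for every $q$. By Theorem 2(d), at the learning rates in (b), the worst-case number of updates is at least the unpreconditioned condition number, up to a logarithm.

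*Remark 2* (Time scale). Theorem 1 concerns the bottom of the spectrum. The error grows on the time scale $1/(\eta\lambda_n)$, on which [5, Theorem 1] asserts contraction. This is compatible with good accuracy after a few epochs, as reported in [5].

## 5. Discussion and Conclusion

Tying preconditioners to shards changes what the Nyström sample must achieve. On the circle problem, a shared preconditioner needs a number of points polynomial in $q$. Separate preconditioners need $m_*^{1+o(1)}$ points.

There is a simple way to keep writes disjoint without this cost. All GPUs can use one Nyström sample and accumulate its $s$ correction coefficients in private copies, which readers add together. This stores $Gs$ extra numbers. The mean operator becomes $P_1\mathcal C$, whose nonzero eigenvalues are positive for every $s$.

Several questions remain open. We have not shown that the factor $Gd_q\log^2n$ in (4) is necessary. The mean-square learning rate in Theorem 2(c) is conservative. Definition 2 is also narrower than the model of [5]: it excludes partially written blocks and GPUs with different long-run speeds. Theorem 1 is unaffected by these restrictions.

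# APPENDICES

## A. Proofs

Throughout, $\lambda=\lambda_{q+1}$. Spaces are complexified when needed, and inner products are conjugate-linear in the first argument.

**Lemma 6** (Update matrix). *Equations (2) and (3) hold, and $\det B>0$.*

*Proof.* Let $\psi_i$ be a unit eigenfunction of $\widehat{\mathcal C}_r$ for $\hat\lambda_i$. We may take $\mathbf u_i=\psi_i(S_r)/\sqrt{s\hat\lambda_i}$. Since $\psi_i(S_r)^\top K(S_r,X_r)=s\hat\lambda_i\psi_i(X_r)^\top$, we get, with zero padding,
$$I-B_r=\sum_{i\le q}\frac{1-\mu_r/\hat\lambda_i}{s\hat\lambda_i}\,\psi_i(S_r)\psi_i(X_r)^\top .$$
This says that $B=I-W\Psi\Gamma P\Psi^*$.

By definition, $P^{-1}=I+\Psi^*W\Psi\Gamma$. The Woodbury identity now gives (2). The identity $\det(I+UV)=\det(I+VU)$ gives $\det B=\det P>0$. Applied to $zB^{-1}+\mathbf K=(z+\mathbf K)(I+R(z)W\Psi\Gamma\Psi^*)$, it also gives (3). □

**Lemma 7** (Accuracy of one preconditioner). *Let*
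$$l_i=\|(\mathcal C+\lambda)^{-1/2}\phi_i\|^2,\qquad\varepsilon_r=\|(\mathcal C+\lambda)^{-1/2}(\widehat{\mathcal C}_r-\mathcal C)(\mathcal C+\lambda)^{-1/2}\|.$$
*Then $\mathbb E\varepsilon_r^2\le\frac1{sn}\sum_il_i^2\le m_*d_q/s$ and $|\mu_r-\lambda|\le2\varepsilon_r\lambda$. If $\varepsilon_r\le1/10$, the nonzero eigenvalues of $P_r\mathcal C$ lie in $[\lambda_n/3,3\lambda]$.*

*Proof.* Marginally, $S_r$ is a uniform $s$-subset of $X$. The first inequality is the variance bound for a sample mean in Hilbert–Schmidt norm. The second uses $l_i\le m_*$ and $\frac1n\sum_il_i=\sum_i\lambda_i/(\lambda_i+\lambda)\le d_q$.

The operator $\widehat{\mathcal C}_r+\lambda$ lies between $(1\pm\varepsilon_r)(\mathcal C+\lambda)$. The min–max principle gives the bound on $\mu_r$.

If $\varepsilon_r\le1/10$, then $P_r^{-1}$ lies between $(\widehat{\mathcal C}_r+\lambda)/(2.2\lambda)$ and $(\widehat{\mathcal C}_r+\lambda)/(0.8\lambda)$. Hence $P_r$ lies between $\frac23$ and $3$ times $\lambda(\mathcal C+\lambda)^{-1}$. Conjugating by $\mathcal C^{1/2}$ finishes the proof. □

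### A.1. Proof of Theorem 1

Implied constants in this subsection may depend on $\sigma$, on $G$, and on finitely many fixed times $t$.

In terms of angles, the kernel is $\sum_{a\in\mathbb Z}\hat k_{|a|}e^{ia(\theta-\theta')}$. By the Bessel expansion [3],
$$\hat k_a=e^{-1/\sigma^2}I_a(\sigma^{-2})\asymp(2\sigma^2)^{-a}/a!.$$
Identify $\mathcal H$ with $\ell^2(\mathbb Z)$ through the feature map $\phi(\theta)=(\varphi_a(\theta))_a$, where
$$\varphi_0=\hat k_0^{1/2},\qquad\varphi_a=(2\hat k_a)^{1/2}\cos a\theta,\qquad\varphi_{-a}=(2\hat k_a)^{1/2}\sin a\theta\quad(a\ge1).$$
The numbers $\gamma_a=\|\varphi_a\|_\infty$ satisfy $\sum_aM^{|a|}\gamma_a<\infty$ for every $M$.

The eigenvectors of $\mathbf K$ are the Fourier modes $-n/2<a\le n/2$, with eigenvalues $\ell_a=\sum_{j\in\mathbb Z}\hat k_{|a+jn|}\asymp\hat k_{|a|}$. This gives the formula for $m_*$ in Definition 1, and $\sum_{i>q}\lambda_i=O(\lambda)$.

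Let $\omega_t^{rr'}$, for $1\le r,r'\le G$, be centered jointly Gaussian white noises on the circle, with
$$\mathbb E\,\omega_t^{rr'}(E)\,\omega_{\bar t}^{\bar r\bar r'}(\bar E)=\min(t,\bar t)\,\tfrac1G\big(\mathbb 1_{r=\bar r}-\tfrac1G\big)\,\mathbb 1_{r'=\bar r'}\,|E\cap\bar E| .$$
Here $|\cdot|$ is normalized arc length. Let $Z_t$ be the operator on $\mathcal H^G$ with blocks
$$Z_t^{rr'}=\int\phi(\theta)\otimes\phi(\theta)\,\omega_t^{rr'}(d\theta).$$
Entry $(a,b)$ of each block is a Brownian motion with standard deviation at most $\sqrt t\,\gamma_a\gamma_b$. The trace norm is at most the sum of the absolute values of the entries. Hence $Z_t$ is a continuous trace-class process.

We use the following facts about Fredholm determinants [15]. The map $A\mapsto\det(I+A)$ is continuous in trace norm and bounded in modulus by $e^{\|A\|_1}$. If $\zeta_j$ are the eigenvalues of $A$, then $\det(I+A)=\prod_j(1+\zeta_j)$ and $\operatorname{tr}A=\sum_j\zeta_j$.

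*Proof of Theorem 1.* Since $\mathbf K$ is circulant, all the $l_i$ in Lemma 7 equal $\sum_j\lambda_j/(\lambda_j+\lambda)=O(q)$. Therefore $\mathbb E\varepsilon_r^2=O(q^2/s)\to0$, which proves (a).

For (b), fix $\delta>0$. By Lemma 9 and continuity, $\det(I+Z_t)$ is almost surely negative at some rational time. So there are deterministic times $t_1<\dots<t_H$ such that it is negative at one of them with probability greater than $1-\delta$.

By Lemma 8 and (3), with probability at least $1-\delta-o(1)$, the polynomial $\det(z+B\mathbf K)$ is negative at some $z>\lambda_n$. It is monic, so it has a real root larger than $\lambda_n$. Since $\delta$ was arbitrary, this proves the eigenvalue claim. Pairing the mean recursion with a left eigenvector gives the exponential growth. □

**Lemma 8** (Limit at the bottom of the spectrum). *There are deterministic numbers $z_t$, $t>0$, each exceeding $\lambda_n$ for large $n$, such that $\det(I+\Psi^*R(z_t)W\Psi\Gamma)$ converges to $\det(I+Z_t)$ in finite-dimensional distributions.*

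*Proof.* Put $p=\lambda^2s$. Since $\beta=1$, the hypotheses give
$$\lambda s\to0,\qquad p\to0,\qquad np\to\infty,\qquad s^3/n\to0,\qquad s/(n\lambda^2)\to0 .$$
Let $L=\lfloor tnp/2\rfloor$, and let $\Pi_t$ project onto the $2L+1$ modes with $|a|\ge n/2-L$. This is a real matrix whose diagonal entries equal $(t+o(1))p$. Set $z_t=(\ell_{n/2-L}\,\ell_{n/2-L-1})^{1/2}$.

*Step 1: replacing $R(z_t)$ by $\Pi_t$.* The factorial decay of $\ell_a$ gives $z_t>\lambda_n$ for large $n$, and
$$\|R(z_t)-\Pi_t\|_1\le\sum_{|a|\ge n/2-L}\frac{\ell_a}{z_t}+\sum_{|a|<n/2-L}\frac{z_t}{\ell_a}=O(n^{-1/2}).$$
A unit Fourier mode $\mathbf v$ has entries of modulus $n^{-1/2}$, so $\|\Psi^*\mathbf v\|\le1$ and $\|\Psi^*W\mathbf v\|\le1$. Hence $\lambda^{-1}\Psi^*R(z_t)W\Psi$ differs from
$$Y_t=\lambda^{-1}\Psi^*\Pi_tW\Psi$$
by $O(1/(\lambda\sqrt n))=o(1)$ in trace norm.

*Step 2: the entries of $Y_t$.* Entry $(a,b)$ of block $(r,r')$ is $\sum_{j\in X_r}c_j$, where
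$$c_j=\varphi_a(\theta_j)g_j,\qquad g_j=\frac1{\lambda s}\sum_{i\in S_{r'}}\Pi_t(j,i)\varphi_b(\theta_i).$$
For a fixed matrix $M$ and a uniform pair $i\ne i'$, we have $\mathbb E|M_{ii'}|\le2\|M\|_{\rm HS}/n$. For $M=\Pi_t$ this is $O(\sqrt{p/n})$. Let $S=\bigcup_rS_r$. Separating diagonal from off-diagonal terms gives, uniformly in $a,b$,
$$\mathbb E\sum_{j\in S}|c_j|\le\frac{\gamma_a\gamma_b}{\lambda s}\,O\big(sp+s^2\sqrt{p/n}\big)=o(1)\,\gamma_a\gamma_b, \tag{5}$$
$$\mathbb E\|g\|^2\le\frac{\gamma_b^2}{\lambda^2s^2}\,O\big(sp+s^2\sqrt{p/n}\big)=O(\gamma_b^2). \tag{6}$$

Since $g=\Pi_tg$, we have $\max_j|g_j|=O(\sqrt p)\|g\|$, which tends to zero in probability. For the same reason, $\sum_jc_j=0$ when $|a|<n/4$ and $n$ is large. When $|a|\ge n/4$, Cauchy–Schwarz gives $|\sum_jc_j|\le2\sqrt{|a|}\,\gamma_a\|g\|$.

Now fix two entries, and mark the second with bars. The sum $\sum_jc_j\bar c_j$ is a double sum over $i\in S_{r'}$ and $i'\in S_{\bar r'}$, involving the matrix $M=\Pi_t\operatorname{diag}(\varphi_a\varphi_{\bar a})\Pi_{\bar t}$. As in (6), the terms with $i\ne i'$ contribute $O(\sqrt{s/(n\lambda^2)})=o(1)$ in $L^1$.

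Multiplication by $e^{ik\theta}$ shifts Fourier modes by $k$. Counting the overlap of the two bands therefore gives
$$M_{ii}=p\big(\min(t,\bar t)\,\varphi_a(\theta_i)\varphi_{\bar a}(\theta_i)+o(1)\big),$$
uniformly in $i$. By the law of large numbers,
$$\sum_jc_j\bar c_j\to\mathbb 1_{r'=\bar r'}\min(t,\bar t)\int\varphi_a\varphi_b\varphi_{\bar a}\varphi_{\bar b}\,\frac{d\theta}{2\pi}\quad\text{in probability.} \tag{7}$$

*Step 3: the Gaussian limit.* Condition on $S_1,\dots,S_G$. The other $n'=n-Gs$ points are split uniformly into $G$ equal groups. The sum $\sum_{j\in X_r\setminus S}c_j$ has mean $\frac1G\sum c_j$, and two such sums have covariance
$$\frac{n'}{n'-1}\cdot\frac1G\Big(\mathbb 1_{r=\bar r}-\frac1G\Big)\Big(\sum c_j\bar c_j-\frac1{n'}\sum c_j\sum\bar c_j\Big),$$
where the unmarked sums run over $j\notin S$.

Hoeffding's theorem [8] implies that a centered sum $\sum_jA_{j,\pi(j)}$, with $\pi$ a uniform permutation, is asymptotically normal if its variance converges and $\max|A_{jl}|\to0$. Apply it to linear combinations of entries. By Step 2, any finite set of entries of the $Y_t$ converges jointly to the corresponding entries of the $Z_t$.

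The same mean and variance formulas, together with (5) and (6), bound the expected modulus of entry $(a,b)$ by $O(\sqrt{1+|a|}\,\gamma_a\gamma_b)$. This is summable, uniformly in $n$. So $Y_t\to Z_t$ jointly in distribution, in trace norm.

*Step 4: removing $\Gamma$.* All limits here are in probability. Since $\varepsilon_r\to0$, Lemma 7 gives $\mu_r/\lambda\to1$ and $\|\widehat{\mathcal C}_r-\mathcal C\|\to0$. For a fixed basis vector $\mathbf 1_a$ of $\ell^2(\mathbb Z)$, convergence of Riemann sums then gives $\widehat{\mathcal C}_r\mathbf 1_a\to\hat k_{|a|}\mathbf 1_a$.

We have $\|P_r\|\le1$ and $\|P_r\widehat{\mathcal C}_r\|\le\mu_r\to0$, so $P_r\mathbf 1_a\to0$. Thus the self-adjoint operator $\lambda\Gamma$ has norm at most $1+o(1)$ and tends to the identity on each basis vector. The summable bound of Step 3 gives $\|Y_t(\lambda\Gamma-I)\|_1\to0$. Continuity of the determinant finishes the proof. □

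**Lemma 9** (The limit changes sign). *Almost surely, $F_t=\det(I+Z_t)$ reaches $-1$.*

*Proof.* We show that $F_t$ is a continuous martingale and that $\sup_t|F_t|=\infty$ almost surely. This suffices. The martingale stopped at $-1$ is bounded below, so it converges and has bounded paths. It must therefore have been stopped.

*Martingale property.* Approximate the integral defining $Z_t$ by a sum over arcs $E_k\ni\vartheta_k$. The approximation is the sum, over pairs $(k,r')$, of the operators
$$f\mapsto\langle\phi(\vartheta_k),f_{r'}\rangle\,\big(\omega_t^{rr'}(E_k)\,\phi(\vartheta_k)\big)_{r\le G}.$$
These are independent and centered. Each has rank at most one and a deterministic right factor, so the determinant is affine in each of them. Hence, for every trace-class $A$, adding the approximation to $I+A$ leaves the expected determinant unchanged.

As the arcs shrink, the approximations converge to $Z_t$ in expected trace norm. Their entries are Gaussian with standard deviations at most $\sqrt t\,\gamma_a\gamma_b$, which are summable. By Hölder's inequality, their trace norms have uniformly bounded exponential moments of every order. The determinants are therefore uniformly integrable, and
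$$\mathbb E\det(I+A+Z_t)=\det(I+A).$$
Since $Z$ has stationary independent increments, $F$ is a martingale.

*Unboundedness.* Let $\zeta_j$ be the eigenvalues of $Z_1$, in decreasing order of modulus. The trace $\operatorname{tr}Z_1=\sum_r\omega_1^{rr}(\text{circle})$ is Gaussian with variance $1-1/G>0$. So $\zeta_1\ne0$ almost surely.

For every $M$, the entries of $Z_1$ are almost surely absolutely summable with weights $M^{|a|+|b|}$. By finite-rank truncation, its singular values $\sigma_j$ decay faster than every geometric sequence. Weyl's inequality $|\zeta_j|^j\le\sigma_1\cdots\sigma_j$ gives the same decay for the eigenvalues. Hence, almost surely,
$$\sum_j\min(1,T|\zeta_j|)=o(\log T)\qquad(T\to\infty).$$

Let $u$ be independent of $Z$ and uniform on $[T,2T]$, and write $\log_-x=\max(0,-\log x)$. Since $|1+u\zeta|\ge|1-u|\zeta||$ and the logarithmic singularity is integrable,
$$\mathbb E_u\log_-|1+u\zeta|\le C\min(1,T|\zeta|).$$
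For large $T$,
$$\log|\det(I+uZ_1)|\ge\log(T|\zeta_1|-1)-\sum_{j\ge2}\log_-|1+u\zeta_j| .$$
By Markov's inequality, the right side tends to infinity in probability. By Brownian scaling, $F_{u^2}$ has the law of $\det(I+uZ_1)$. So $\sup_t|F_t|=\infty$ almost surely. □

### A.2. Proof of Theorem 2

Rescale the kernel, and $\eta$ inversely, so that $\lambda=3/2$. Put $h=G\eta=\frac23\bar\eta$ and $\varrho=1-h/(16\kappa)$.

By Lemma 7, (4) and Markov's inequality, all $\varepsilon_r$ are at most $1/10$ with probability at least $1-\delta/2$. Then $1.2\le\mu_r\le1.8$, so $0\preceq\Gamma\preceq I$. We work on the intersection of this event with the event of Lemma 10. Define
$$\Omega=\{z\ne0:\ |\arg z|\le3\pi/4\ \text{ or }\ |z|\le1/(8\kappa)\ \text{ or }\ |z|\ge6\}.$$

*Proof of (a).* Suppose that $B\mathbf Ke=-ze$ with $z\in\Omega$. Lemma 11 with $b=0$ and $\Delta=0$ gives $\Psi^*e=0$. By Assumption 1, $e=0$. Since $B\mathbf K$ is invertible, (a) follows.

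*Proof of (b)–(d).* Write (1) as
$$e^{k+1}=e^k+h(v^k+\nu^k),\qquad v^k=-B(\mathbf Ke^k+\Psi\Delta^k),\qquad w^k=\Psi^*v^k. \tag{8}$$
Here $\nu^k$ is the minibatch noise. The staleness term is $\Delta_r^k=\frac1G\sum_j\Phi_j^*(e_j^{l_j}-e_j^k)$, where the $l_j$ are the versions read by GPU $r$. By Cauchy–Schwarz,
$$\|\Delta^k\|\le h\sum_{l=\max(0,k-D)}^{k+D-1}\|w^l+\Psi^*\nu^l\|. \tag{9}$$

*Step 1: noise.* Taken in the order of the writes, the $\nu_r^k$ are martingale differences. Let $g=(\mathbf Ke^k+\Psi\Delta^k)_r$, so that $w_r^k=-P_r\Phi_r^*g$. The conditional variance of $\Phi_r^*\nu_r^k$ is at most $\beta\|g\|^2/m$. Since $\|P_r^{-1}\|\le\frac54m_*$ and $\Phi_r\Phi_r^*\succeq2\lambda_nI$,
$$\mathbb E\|\Phi_r^*\nu_r^k\|^2\le\chi\,\mathbb E\|w_r^k\|^2. \tag{10}$$

The means satisfy (8) and (9) with $\nu=0$. So we can treat all three claims together, taking $\chi=0$ for (b) and (d). In each case, $h(D+1)(1+\sqrt\chi)$ and $h\chi\log\kappa$ are at most a small absolute constant.

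*Step 2: the linear system.* For a sequence $(a^k)$, put $\|a\|_T^2=\sum_{k\le T}\varrho^{-2k}\mathbb E\|a^k\|^2$.

If $z\notin\Omega\cup\{0\}$ and $h\le1/15$, then
$$|1+hz|^2\le1-\sqrt2h|z|+h^2|z|^2\le1-h|z|<\varrho^2 .$$
So $I-hB\mathbf K$ has spectral radius less than $\varrho$, and the circle $|1+hz|=\varrho$ lies in $\Omega$.

First take $\nu=0$, and regard $\Delta$ as an input truncated after time $T$. Apply the transform $\tilde a=\sum_ka^k\zeta^{-k}$, with $\zeta=1+hz=\varrho e^{i\theta}$ and $|\theta|\le\pi$. Then (8) becomes the system of Lemma 11 with $b=\zeta e^0/h$. On this circle $|z|\ge c(1/\kappa+|\theta|/h)$, so
$$\int_{-\pi}^{\pi}\frac{d\theta}{h^2|z|(1+|z|)}\le\frac{C\log\kappa}h .$$
Parseval's identity and Lemma 11 give $\|w\|_T^2\le C\big(h^{-1}\log\kappa\,\|e^0\|_{\mathbf K}^2+\|\Delta\|_T^2\big)$.

Now restore the noise by superposition. Each $h\nu_r^k$ acts as a new initial condition at time $k+1$, with $\|\nu_r^k\|_{\mathbf K}\le\|\Phi_r^*\nu_r^k\|$. The responses are orthogonal in mean square. By (10),
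$$\|w\|_T^2\le C\Big(\frac{\log\kappa}h\|e^0\|_{\mathbf K}^2+h\chi\log\kappa\,\|w\|_T^2+\|\Delta\|_T^2\Big).$$
By (9), $\|\Delta\|_T\le3hD(1+\sqrt\chi)\|w\|_{T+D}$. Therefore
$$\|w\|_T^2\le\frac{C\log\kappa}h\|e^0\|_{\mathbf K}^2+\frac1{16}\|w\|_{T+D}^2. \tag{11}$$

*Step 3: closing the recursion.* We need a crude growth bound in order to iterate (11). We have
$$w_r^k=-P_r\Phi_r^*\Phi_r\Big(\frac1G\sum_j\Phi_j^*e_j^{l_j}\Big),$$
and $\|P_r\Phi_r^*\Phi_r\|\le3$ by (14) below. Let $\vartheta=1+1/(D+1)$. We claim that $(\mathbb E\|w_r^k\|^2)^{1/2}\le6\vartheta^k\|e^0\|_{\mathbf K}$.

Induct over the writes in their actual order. Since $\sum_{l<k+D}\vartheta^l\le3(D+1)\vartheta^k$, the induction hypothesis bounds the left side by
$$3\big(1+18h(1+\sqrt\chi)(D+1)\vartheta^k\big)\|e^0\|_{\mathbf K}\le6\vartheta^k\|e^0\|_{\mathbf K}.$$
This proves the claim.

For small $c$ we have $(\vartheta/\varrho)^{2D}\le8$. Hence $16^{-j}\|w\|_{T+jD}^2\to0$ as $j\to\infty$. Iterating (11) and letting $T\to\infty$ gives
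$$\sum_{k\ge0}\varrho^{-2k}\,\mathbb E\|w^k\|^2\le\frac{C\log\kappa}h\|e^0\|_{\mathbf K}^2. \tag{12}$$

*Step 4: conclusions.* By (9), (10) and (12), both $w^k$ and $\Delta^k$ tend to zero in mean square. Since $w^k=-P\Psi^*(\mathbf Ke^k+\Psi\Delta^k)$ and $P\Psi^*\mathbf K$ is injective, so does $e^k$. Thus
$$\Psi^*e^k=-h\sum_{l\ge k}(w^l+\Psi^*\nu^l).$$
Use $\|e\|_{\mathbf K}\le\|\Psi^*e\|$, Cauchy–Schwarz for the $w^l$, and orthogonality for the $\nu^l$. With (12), this gives
$$(\mathbb E\|e^k\|_{\mathbf K}^2)^{1/2}\le Ch\varrho^k\big(\sqrt{\kappa/h}+\sqrt\chi\big)\sqrt{\frac{\log\kappa}h}\,\|e^0\|_{\mathbf K}\le C\kappa\varrho^k\|e^0\|_{\mathbf K}.$$
This proves (b) and (c).

For (d), choose $e^0$ with $\|e^0\|_{\mathbf K}=1$ and $\|\Psi^*e^0\|^2=\kappa_{\rm part}$. Applying (12) to the means,
$$\sqrt{\kappa_{\rm part}}\,\|\mathbb Ee^k\|_{\mathbf K}\ge\|\Psi^*\mathbb Ee^k\|\ge\sqrt{\kappa_{\rm part}}-C\sqrt{hk\log\kappa}.$$
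For the stated $k$, the right side is at least $\frac12\sqrt{\kappa_{\rm part}}$. □

**Lemma 10** (Sampling error at all frequencies). *Fix any partition into equal shards. Under (4), with probability at least $1-\delta/2$,*
$$|\langle f,\Psi^*R(z)(W-I)\Psi u\rangle|\le\tfrac1{12}\|u\|\big(\|f\|^2+\|R(z)\Psi f\|^2\big)^{1/2} \tag{13}$$
*for all $f,u\in\mathcal H^G$ and all $z\ne0$ with $|\arg z|\le3\pi/4$ or $|z|\le\lambda_n/2$.*

*Proof.* List the eigenpairs $(\ell_j,\mathbf v_j)$ of $\mathbf K$ in increasing order. Put $p_j=\Psi^*\mathbf v_j$ and $\Sigma_k=I+\sum_{j\le k}p_j\otimes p_j$. By concavity of $\log\det$,
$$\log\det\Sigma_n=\sum_r\log\det(I+\Phi_r^*\Phi_r)\le G\log\det(I+\mathcal C)\le\tfrac32Gd_q .$$

*A dyadic variance bound.* The diagonal of $W$ has mean one and a covariance matrix of norm at most $N/s$. Also, $\|\Psi^*\mathbf 1_i\|^2\le\beta/N$. So for every fixed operator $F$ defined on $\mathbb R^n$,
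$$\mathbb E\|F(W-I)\Psi\|_{\rm HS}^2\le\frac\beta s\|F\|_{\rm HS}^2 .$$
For a dyadic interval $Q=(a,b]\subset(0,n]$, let $\Pi_Q$ project onto the span of $\{\mathbf v_j:j\in Q\}$. Put
$$y_Q=\|\Sigma_b^{-1/2}\Psi^*\Pi_Q(W-I)\Psi\|_{\rm HS}.$$
Using $1-x\le-\log x$,
$$\mathbb Ey_Q^2\le\frac\beta s\operatorname{tr}\big(\Sigma_b^{-1}(\Sigma_b-\Sigma_a)\big)\le\frac\beta s\log\frac{\det\Sigma_b}{\det\Sigma_a}.$$
This telescopes over the intervals of any one length. There are $L=1+\lfloor\log_2n\rfloor$ lengths. By Markov's inequality, with probability at least $1-\delta/2$,
$$\sum_Qy_Q^2\le\frac{3L\beta Gd_q}{s\delta}.$$

*Passing to $R(z)$.* For the stated $z$ and all $\ell\ge\lambda_n$, we have $|z+\ell|\ge(|z|+\ell)/3$. Put $\rho_j=z/(z+\ell_j)$ and $\rho_{n+1}=0$. Then
$$\sum_{k\ge j}|\rho_k-\rho_{k+1}|\le\int_{\ell_j}^\infty\frac{|z|\,d\ell}{|z+\ell|^2}\le9\min(1,|\rho_j|).$$

Write $R(z)=\sum_k(\rho_k-\rho_{k+1})\Pi_{(0,k]}$, and split each $(0,k]$ into dyadic intervals of distinct lengths. This gives $R(z)=\sum_Qc_Q\Pi_Q$. For a fixed length, each $k$ contributes to at most one $Q$, and that interval has $\max Q\le k$. So the intervals of that length satisfy
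$$\sum_{Q:\max Q\ge j}|c_Q|\le9\min(1,|\rho_j|).$$
Since $\|\Sigma_b^{1/2}f\|^2=\|f\|^2+\sum_{j\le b}|\langle p_j,f\rangle|^2$, summing over all lengths gives
$$\sum_Q|c_Q|^2\|\Sigma_{\max Q}^{1/2}f\|^2\le81L\big(\|f\|^2+\|R(z)\Psi f\|^2\big).$$
The left side of (13) is at most $\|u\|\sum_Q|c_Q|\,\|\Sigma_{\max Q}^{1/2}f\|\,y_Q$. Cauchy–Schwarz and (4), with $\beta=\frac32m_*$, finish the proof. □

**Lemma 11** (Resolvent bound). *Assume (13) and $1\le\mu_r\le2$ for all $r$. Then*
$$\|P(I+\Psi^*\Psi)^{1/2}\|\le2,\qquad\|P\Psi^*\Psi\|\le3. \tag{14}$$
*Moreover, if $z\in\Omega$, $ze=v+b$ and $v=-B(\mathbf Ke+\Psi\Delta)$, then $w=\Psi^*v$ satisfies*
$$\|w\|\le C\Big(\|\Delta\|+\frac{\|b\|_{\mathbf K}}{\sqrt{|z|(1+|z|)}}\Big).$$

*Proof.* Letting $z\to+\infty$ in (13) gives $\|(I+\Psi^*\Psi)^{-1/2}\Psi^*(W-I)\Psi\|\le1/12$. Hence
$$P(I+\Psi^*\Psi)P\preceq\tfrac{12}{11}P(I+\Psi^*W\Psi)P\preceq4I .$$
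It follows that $\|P\Psi^*\Psi\|\le\|P\Psi^*W\Psi\|+\frac16\le3$. This proves (14).

*Case 1: $|z|\ge6$.* By (2), $w=-P\Psi^*\Psi\big(\Delta+(Jw+J\Psi^*b)/z\big)$, and $\|J\Psi^*b\|=\|b\|_{\mathbf K}$. So $\|w\|\le3\|\Delta\|+\frac12\|w\|+3\|b\|_{\mathbf K}/|z|$, which gives the claim.

In the remaining cases $|z|<6$. It suffices to show that $\|w\|\le C(\|\Delta\|+A)$, where $A=\|b\|_{\mathbf K}/\sqrt{|z|}$. Write $R=R(z)$ and put
$$u=\Gamma w,\qquad f=u+\Delta,\qquad y=R\Psi f,\qquad\xi=\Psi^*R(W-I)\Psi u .$$
By (2), $(I+\mathbf K/z)v=-\Psi f-(W-I)\Psi u-\mathbf Kb/z$. Therefore
$$w=-\Psi^*y-\xi-\Psi^*R\mathbf Kb/z. \tag{15}$$

*Case 2: $|z|\le1/(8\kappa)$.* Here $|R|\preceq2|z|\mathbf K^{-1}\preceq I$, and $\||R|^{1/2}\Psi\|^2\le2|z|\kappa_{\rm part}\le\frac14$. Using (13) for $\xi$, the three terms in (15) have norms at most $\frac14\|f\|$, $\frac16\|u\|$ and $A$. Since $\|u\|\le\|w\|$, the claim follows.

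*Case 3: $|\arg z|\le3\pi/4$.* Here $\|R\|\le3$ and $\|R\mathbf Kb/z\|\le\frac32A$. By (13) and (14), $\|P\xi\|\le\frac12\|u\|$ and $\|P\Psi^*\|\le2$. Apply $P$ to (15), and use $w_r=P_rw_r+\mu_ru_r$. This gives
$$\|w\|\le3(\|u\|+\|y\|+A). \tag{16}$$

Next pair (15) with $f$, and use $\Psi f=(I+\mathbf K/z)y$:
$$\langle\Gamma w,w\rangle+\|y\|^2+\frac{\|y\|_{\mathbf K}^2}{\bar z}=-\langle\Delta,w\rangle-\langle f,\xi\rangle-\frac{\langle R^*\Psi f,\mathbf Kb\rangle}z .$$
Let
$$V=\langle\Gamma w,w\rangle^{1/2}+\big(\|y\|^2+\|y\|_{\mathbf K}^2/|z|\big)^{1/2}.$$
Since $\Gamma^2\preceq\Gamma$, we have $V\ge\|u\|+\|y\|$. The condition on $\arg z$ makes the left side of the identity at least $V^2/6$ in modulus.

Bound the three terms on the right by (16), by (13), and by the equality $\|R^*\Psi f\|_{\mathbf K}=\|y\|_{\mathbf K}$, respectively. We obtain
$$\tfrac16V^2\le3\|\Delta\|(V+A)+\tfrac1{12}V(V+\|\Delta\|)+VA .$$
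Hence $V\le C(\|\Delta\|+A)$, and (16) finishes the proof. □

### A.3. Proofs of the remaining statements

*Proof of Corollary 3.* The first claim follows from Theorem 1(b) and Jensen's inequality. For the circle problem, $d_q\le q\log(1+m_*)+O(1)=O(\log^2m_*)$, and $\log n=O(\log m_*)$. So when $s\gg m_*\log^4m_*$, condition (4) holds with $\delta\to0$. Apply Theorem 2(c). □

*Proof of Corollary 4.* Take the times $t_1<\dots<t_H$ from the proof of Theorem 1. With the conventions $\Pi_{t_0}=0$ and $\Pi_{t_{H+1}}=I$, add to $\mathbf K$ the circulant matrix
$$\sum_{j=1}^{H+1}n^{-14-4(H-j)}\,(\Pi_{t_j}-\Pi_{t_{j-1}}).$$
The new smallest eigenvalue is at least $n^{-10-4H}$.

Replace $z_{t_j}$ by $n^{-12-4(H-j)}$. The original eigenvalues on the range of $\Pi_{t_H}$ are smaller than every power of $1/n$. So, for the new matrix and large $n$, we have $z_{t_j}>\lambda_n$ and $\|R(z_{t_j})-\Pi_{t_j}\|_1=O(1/n)$.

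The perturbation changes $\lambda$ by a factor $1+o(1)$ and keeps $l_i=O(q)$. It appends to each feature vector an orthogonal component of squared norm at most $n^{-9}$. Since $\|W\|\le n$ and $1/\lambda\le n^{1/3}$, these components change $\lambda^{-1}\Psi^*RW\Psi$ by $o(1)$ in trace norm.

Steps 2–4 of Lemma 8 now apply to the original feature coordinates. Its conclusion thus holds at $t_1,\dots,t_H$, which is all that the proof of Theorem 1 uses. □

*Proof of Proposition 5.* Let $\mathbf v$ be a top unit eigenvector of $\mathbf K$. There is a unit $\psi\in\mathcal H$ with $\psi(X)=\sqrt{n\lambda_1}\,\mathbf v$, so $\|\mathbf v\|_\infty^2\le\beta/(n\lambda_1)$.

Let $Q_r$ be the coordinate projection onto $X_r$, and let $\Pi$ project onto the top $k$ eigenvectors. Test $\Psi^*\mathbf K^{-1}\Psi$ on $\psi$ placed in component $r$, and average over $r$:
$$\kappa_{\rm part}\ge\lambda_1\sum_r\mathbf v^\top Q_r\mathbf K^{-1}Q_r\mathbf v\ge\frac{\lambda_1}{\lambda_{k+1}}(1-U),\qquad U=\sum_r\|\Pi Q_r\mathbf v\|^2 .$$
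Since $\sum_r\Pi Q_r\mathbf v=\mathbf v$, we always have $U\ge1/G$.

Two distinct points share a shard with probability $p=(N-1)/(n-1)\le1/G$. Hence
$$\mathbb EU=p+(1-p)\sum_i\mathbf v_i^2\,\Pi_{ii}\le\frac1G+\frac{k\beta}{n\lambda_1}.$$
Markov's inequality for $U-1/G$ gives $U\le1/G+1/4\le3/4$ with the stated probability. □
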